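# The Train-Validation Split Gives an Exponential Advantage in Meta-Learning with Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning usually adapts a network on one part of a task's data and updates the initialization on another. We prove that this train-validation split can reduce the number of tasks needed from more than $\exp(d^c)$ to nearly linear in the input dimension $d$. We study nonlinear networks of any fixed depth, with all layers adapted, on tasks that share a hidden low-dimensional subspace. Without the split, first-order MAML, one-step MAML and Reptile remain at chance level after adaptation for $\exp(d^c)$ fresh tasks. This holds for *every* task distribution and a wide range of hyperparameters. With the split, and with hyperparameters inside that range, a nearly linear number of two-example tasks suffices. It gives nontrivial test loss whenever the task covariance is nonzero. When the covariance is also isotropic, it gives near-Bayes error on arbitrary nonlinear tasks from a dimension-free number of shots.

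## 1 Introduction

Model-agnostic meta-learning (MAML; Finn et al., 2017) and its first-order variant (FOMAML) learn an initialization from which gradient descent solves new tasks with few examples. The train-validation method uses disjoint examples in the inner and outer loops. The train-train method reuses the same examples, as do Reptile (Nichol et al., 2018) and Meta-MinibatchProx (Zhou et al., 2019).

For linear models, the value of splitting depends on the setting. Bai et al. (2021) proved that train-train is better by a constant factor on a realizable centroid problem. Saunshi et al. (2021) showed that the train-train objective for linear representations has bad near-minimizers, leaving open whether training finds them.

Zuo et al. (2023) obtained the first separation for neural networks. They showed that FOMAML on a two-layer convolutional network memorizes noise unless the data are split. However, their result concerns $\mathrm{polylog}(d)$ tasks, which one fixed classifier solves, and their test loss is measured without adaptation. This leaves a basic question:

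> *When adaptation is really needed, can more tasks or another split-free algorithm make up for the missing split?*

We answer it negatively for the standard algorithms. Our contributions are as follows.

1. We prove that a class of split-free methods has test error $1/2-o(1)$ throughout its first $\exp(d^c)$ tasks. The bound holds at any depth and for every task distribution on the hidden subspace, however easy (Theorem 4.3).
2. We prove that FOMAML and MAML with the split succeed from random initialization with $O(d^{1+2\delta}\log d)$ tasks of two examples each, for any small $\delta>0$. For isotropic task covariance, they approach the Bayes error with a number of shots independent of $d$ (Theorem 4.4).
3. We trace both results to one quantity. The squared norm of the output layer sets the rate at which the first layer memorizes. Train-train increases it at every step, whereas the split keeps it of order $1/d$.

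**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and order symbols applied to vectors refer to their norms. We set $L=2d^c$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors $L^C$, where $C$ depends only on the depth. We choose $c$ so small that these factors are negligible against all other powers of $d$ in the proofs. The dimension $d$ is always sufficiently large.

## 2 Additional Related Work

**Representation learning by meta-learning.** Raghu et al. (2020) observed that MAML mainly adapts the output layer, or head. Collins et al. (2022) proved subspace recovery for linear networks from a warm start. Yüksel et al. (2024) treated linear networks with head-only adaptation, infinitely many tasks and isotropic task covariance. Collins et al. (2024) obtained dimension-free transfer for two-layer ReLU networks under an alternating multi-task algorithm. Saunshi et al. (2020) showed that Reptile learns a linear representation given infinitely many samples per task.

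**Ideas used in this paper.** The expansion of meta-gradients in gradient inner products is due to Nichol et al. (2018). Arnold et al. (2021) observed that upper layers precondition the adaptation of lower ones, and Kao et al. (2022) that a nonzero head interferes with MAML. Wang et al. (2021) showed that step sizes learned on training data overfit.

We also borrow four techniques:

- the symmetric, scaled network of Chizat et al. (2019);
- the use of leaky activations to keep Jacobians well conditioned (Nguyen & Mondelli, 2020);
- the view of training from small initialization as a power method (Stöger & Soltanolkotabi, 2021), with drift-martingale estimates as in Ben Arous et al. (2021);
- the extraction of polynomials from neurons with small weights (Pinkus, 1999; Abbe et al., 2022).

## 3 Problem Setup

**Definition 3.1** (Distribution of tasks). Fix $k$ and $\rho$. A task $\mathcal D$ is a law of $(u,y)\in\mathbb R^k\times\{\pm1\}$ with $\mathbb Ey=0$, $u\ne0$ almost surely, and $\mathbb E\exp(\|u\|^2/\rho^2)\le2$. Let $\Pi$ be any distribution over tasks. Put $\nu_{\mathcal D}=\mathbb E_{\mathcal D}[yu]$. The *task covariance* is $\Sigma=\mathbb E_\Pi[\nu_{\mathcal D}\nu_{\mathcal D}^\top]$, and $\lambda$ is its largest eigenvalue.

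**Definition 3.2** (Distribution of data). An unknown matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns is shared by all tasks. An example $(x,y)$ has $x=Uu+\xi$, where $(u,y)\sim\mathcal D$ and, independently, $\xi\sim N(0,I-UU^\top)$.

This covers balanced Gaussian multi-index models and Gaussian mixtures. The case $u=\pm y$, with the sign chosen by the task, is an additive analogue of the model of Zuo et al. (2023) in which adaptation is necessary.

We have $\Sigma=\lambda I$ whenever $\Pi$ is invariant under an irreducible group of orthogonal maps. Examples with $\lambda>0$ are uniformly random balanced Boolean functions of $k$ bits, uniformly random nonempty parities, and random rotations of any task with $\nu_{\mathcal D}\neq0$.

The network has $D\ge1$ hidden layers of width $m$. Let $\theta=(a,W,V)$, where $a\in\mathbb R^m$, $W\in\mathbb R^{m\times d}$ and $V=(W_2,\dots,W_D)$. For $\Theta=(\theta_+,\theta_-)$, define
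$$\Phi(V,z)=\sigma(W_D\cdots\sigma(W_2\sigma(z))),\qquad g(\theta,x)=\langle a,\Phi(V,Wx)\rangle,$$
$$f(\Theta,x)=\kappa\big(g(\theta_+,x)-g(\theta_-,x)\big).$$
The activation is smooth and leaky: for some $\alpha>0$,
$$\sigma(0)=0,\quad\sigma'(0)=1,\quad\alpha\le\sigma'\le1/\alpha,\quad(1+|z|)|\sigma''(z)|\le1/\alpha .$$

We initialize with $\theta_+=\theta_-$. The entries of $W$ are independent $N(0,s^2/d)$, the matrices $W_2,\dots,W_D$ are independent and uniform on $SO(m)$, and $a$ is a fixed vector of norm $a_0$.

Let $\ell(q)=\log(1+e^{-q})$, and let $\mathcal L(\Theta,\mathcal S)$ be the average of $\ell(yf(\Theta,x))$ over $\mathcal S$. Each outer iteration draws a fresh task and fresh examples. It averages the updates computed with the given labels and with all labels negated. This is the usual shuffling of class names (Rajendran et al., 2020), with both orders included.

**Train-train.** Given a sample $\mathcal S$ of size $n$, set $\Theta^0=\Theta$ and
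$$\Theta^\tau=\Theta-\gamma\sum_{\tau'<\tau}\omega_{\tau,\tau'}\nabla\mathcal L(\Theta^{\tau'},\mathcal S),\qquad\Theta\leftarrow\Theta-\eta\sum_{\tau=0}^J\omega_\tau\nabla\mathcal L(\Theta^\tau,\mathcal S).$$
The weights are arbitrary numbers in $[0,1]$ with $\omega_{\tau,0}\ge d^{-c}$. The class contains FOMAML, Reptile, and Meta-MinibatchProx with gradient steps on the proximal objective (geometric weights). We also count second-order MAML with one inner step on $\mathcal S$ as a train-train method.

**Train-validation.** Each task supplies two examples. The inner loop takes one gradient step of size $\gamma$ on the first. The outer loop takes a FOMAML or MAML step of size $\eta$ on the second.

**Testing.** Draw a new task and $n'$ examples, and run $J'$ gradient steps of size $\gamma$ on all weights, starting from $\Theta$. Let $\mathcal L_{\rm test}(\Theta)$ and $\mathrm{Err}_{\rm test}(\Theta)$ be the expected loss and error on a further example, with ties counted as $1/2$. Let $\mathrm{Err}^*$ be the average Bayes error when the task and $U$ are known.

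## 4 Main Results

Fix the depth $D$ and $\delta\in(0,1/8]$. Write $\Theta^{(t)}$ for the parameters after $t$ tasks. The lower bound allows the following hyperparameters.

**Condition 4.1.** We have $\kappa\ge1$, $0<s\le1$, $\exp(-d^c)\le a_0\le1$, and $m,n,n',J,J'\le d^c$. The step sizes satisfy
$$\gamma\max\{d,\kappa\sqrt d,\kappa a_0d\}\le d^{-\delta},\qquad\eta\,d\max\{1,\gamma\kappa^2\}\le1 .$$
If $D\ge2$, we also require $a_0\le d^{-\delta}$ and $\gamma\kappa^2\ge d^{-1+2\delta}$.

The upper bound on $\gamma$ makes an inner step change preactivations by $o(1)$. Every $\eta\le\gamma$ is allowed. The upper bound on the number of tasks uses one particular configuration.

**Condition 4.2.** $\kappa=d^{1/2+\delta}$, $s=d^{-1/3}$, $0<a_0\le d^{-1/2}$, and $\gamma=\eta=\kappa^{-2}$.

Here the scaled head $\kappa a$ has inner step size $1$, and the hidden layers have step size slightly below $1/\|x\|^2$. These values satisfy Condition 4.1 whenever $a_0\ge\exp(-d^c)$.

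**Theorem 4.3.** *There is $c=c(\delta,D)>0$ such that the following holds under Condition 4.1, for every $\Pi$ and every train-train method. With probability at least $1-\exp(-d^c)$, for all $t\le\exp(d^c)$,*

1. *test performance is no better than chance:*
$$\mathrm{Err}_{\rm test}(\Theta^{(t)})\ge\tfrac12-d^{-c},\qquad\mathcal L_{\rm test}(\Theta^{(t)})\ge\log2-d^{-c};$$
2. *the first layer satisfies $\|W^{(t)}-W^{(0)}\|=\widetilde O(A_*)$, where*
$$A_*^2=a_0^2+\frac1d+\frac1{\gamma\kappa^2d}.$$

Under Condition 4.2, the first layer therefore moves by a vanishing fraction of its norm. In that case the proof also rules out refitting the head at test time. Meanwhile, FOMAML's average training error over $T$ tasks is only $\widetilde O(d^{2\delta}/T)$ (Remark B.3).

**Theorem 4.4.** *Let $\Sigma\ne0$ and $\varepsilon>0$. Under Condition 4.2, there are $m,n',J'$ independent of $d$, and $T=O(d^{1+2\delta}\log d)$, such that the train-validation method satisfies the following with probability at least $1-\varepsilon$.*

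1. *The test loss is nontrivial:*
$$\mathcal L_{\rm test}(\Theta^{(T)})\le\log2-\frac{\lambda}{2\rho^2}+\varepsilon.$$
2. *If $\Sigma=\lambda I$, and no derivative of positive order of the $D$-fold composition $\sigma^{\circ D}$ vanishes at $0$, then*
$$\mathrm{Err}_{\rm test}(\Theta^{(T)})\le\mathrm{Err}^*+\varepsilon.$$

The derivative condition holds at every depth if, for example, $\sigma(z)=e^z-1$ near $0$. The two theorems apply to the same network, initialization, step sizes and tasks.

**Comparison with Zuo et al. (2023) and Bai et al. (2021).** The failure found by Zuo et al. comes from memorizing a small, fixed collection of noise vectors. In Theorem 4.3 no task is seen twice. The network instead learns to memorize whichever sample it receives, so additional tasks do not help. The architectures and data models differ, so neither result formally contains the other. Our model also includes noiseless linear tasks with isotropic Gaussian inputs. This is the classification counterpart of the setting in which Bai et al. found train-train preferable.

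## 5 Overview of Proof Techniques

Label averaging keeps $\theta_+=\theta_-=\theta$ between outer iterations. Write
$$\beta=\gamma\kappa,\qquad\Gamma=\gamma\kappa^2,\qquad A=\|a\|,\qquad H=\partial_z\Phi,\qquad h=H^\top a.$$
To leading order, one inner step on $(x',y')$ produces the output
$$\Gamma y'\big(\langle\Phi,\Phi'\rangle+\langle h,h'\rangle\langle x,x'\rangle\big)$$
at $x$, where primes denote evaluation at $x'$.

For $x=x'$, the second summand has order $dA^2$ and always has the correct sign. Increasing $A$ then fits every labeling. For an independent $x$, it is noise of order $\sqrt dA^2$, which a convex loss penalizes. The next two lemmas follow these effects through training.

**Lemma 5.1.** *In the setting of Theorem 4.3, with probability at least $1-e^{-L}$, for all $t\le e^{L/2}$,*
$$A_t=\widetilde O(A_*),\quad\|W^{(t)}-W^{(0)}\|=\widetilde O(s/\sqrt d+A_t),\quad\|V^{(t)}-V^{(0)}\|=\widetilde O(d^{-2\delta}).$$

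Thus either the first layer is still random, or the head is so large that noise dominates the prediction. Appendix B turns this into a proof of Theorem 4.3.

For the train-validation method, let $G=\sqrt d\,W^{(0)}U/s$, a standard Gaussian matrix. Let $P_\lambda$ project onto the top eigenspace of $\Sigma$.

**Lemma 5.2.** *Assume Condition 4.2 and $\Sigma\neq0$, and fix $m$ and $B\ge1$. There are constants $C,R$ such that every small enough $r>0$ admits $T=O(d^{1+2\delta}\log d)$ with the following property. Outside an event of probability $o(1)$, the bound $\|G\|\le B$ implies*
$$A_T\le R/\sqrt d,\qquad\|V^{(T)}-V^{(0)}\|\le2r,$$
$$\|W^{(T)}(I-UU^\top)\|=o(1),\qquad\|W^{(T)}U/r-GP_\lambda\|\le Cr.$$

**Lemma 5.3.** *Start from parameters satisfying the conclusion of Lemma 5.2, and put $\mathcal L_{\mathcal D}(b)=\mathbb E\,\ell(y\langle b,\Phi(V,Wx)\rangle)$. For every task $\mathcal D$ and $b\in\mathbb R^m$, the expected loss after adaptation is at most*
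$$\mathcal L_{\mathcal D}(b)+\frac{\|b\|^2}{4J'}+\frac{C_{J'}}{\sqrt{n'}}+o(1),$$
*uniformly over tasks and such parameters.*

Let $\mathcal P_N$ be the polynomials on $\mathbb R^k$ of degree at most $N$ that vanish at $0$, with the Euclidean norm on coefficients. Let $\mathcal T(V,X):\mathbb R^m\to\mathcal P_N$ send $b$ to the order-$N$ Taylor polynomial at $0$ of $u\mapsto\langle b,\Phi(V,Xu)\rangle$.

**Lemma 5.4.** *Under the derivative condition of Theorem 4.4, if $m=\dim\mathcal P_N$, then $\mathcal T(V^{(0)},G)$ is almost surely invertible.*

*Proof of Theorem 4.4.* We begin with part 2. Polynomials vanishing at $0$ are dense in $L^2$ of each task's law of $u$. Indeed, suppose $F$ is orthogonal to $\|u\|^2$ times every polynomial. The signed measure $\|u\|^2F\,d\mathcal D$ has an exponential moment and all its moments vanish, so it is zero. Since $u\neq0$ almost surely, $F=0$.

The loss is Lipschitz, so dominated convergence over tasks gives $N$ and $F_{\mathcal D}\in\mathcal P_N$, with $\|F_{\mathcal D}\|\le N$, whose average excess over the Bayes logistic loss is at most $\varepsilon^2/4$.

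Take $m=\dim\mathcal P_N$. By Lemma 5.4, choose $B$ such that $\|G\|\le B$ and $\|\mathcal T(V^{(0)},G)^{-1}\|\le B$ with probability at least $1-\varepsilon/2$. Apply Lemma 5.2 and set $X=W^{(T)}U/r$. For small $r$, continuity gives $\|\mathcal T(V^{(T)},X)^{-1}\|\le2B$.

Solve $\mathcal T(V^{(T)},X)b=F_{\mathcal D}(\cdot/r)$. Then $\|b\|\le2BNr^{-N}$ and
$$\langle b,\Phi(V^{(T)},Xru)\rangle=F_{\mathcal D}(u)+O(r\|u\|^{N+1}).$$
This uses Taylor's theorem for $\|ru\|\le1$, and the linear growth of $\Phi$ otherwise. Adding $W^{(T)}\xi$ to the argument changes the left side by $o(1)$ in $L^2$.

Choose $r$ small, then $J'$ large, then $n'$ large. Lemma 5.3 bounds the average excess loss by $\varepsilon^2/2$. Excess classification error is at most the square root of twice the excess logistic loss (Zhang, 2004). Jensen's inequality now gives part 2.

For part 1, take $m=k$, and choose $B$ to bound $\|G\|$ and $\|G^{-1}\|$ with probability $1-\varepsilon/2$. The matrix $H_0=H(V^{(0)},0)$ is orthogonal. For $b=2\rho^{-2}r^{-1}H_0G^{-\top}P_\lambda\nu_{\mathcal D}$, Lemma 5.2 gives
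$$\langle b,\Phi\rangle=2\rho^{-2}\langle P_\lambda\nu_{\mathcal D},u\rangle+O(r)+o(1)\quad\text{in }L^2.$$
Since $\ell(q)\le\log2-q/2+q^2/8$ and $\mathbb E\|u\|^2\le\rho^2$, this linear predictor has loss at most $\log2-\|P_\lambda\nu_{\mathcal D}\|^2/(2\rho^2)$. Use $\mathbb E\|P_\lambda\nu_{\mathcal D}\|^2\ge\lambda$ and apply Lemma 5.3 as before. $\square$

## 6 Conclusion and Future Work

For networks of any depth, the train-validation split separates a nearly linear number of tasks from $\exp(d^c)$. The failure without it does not depend on the task distribution.

Several limitations remain.

- Both theorems use symmetric initialization, label averaging and smooth leaky activations.
- For $D\ge2$, the lower bound excludes very small inner steps. With the network of Condition 4.2, it covers $d^{-2}\le\gamma\le d^{-1-2\delta}$.
- The lower bound does not cover head-only meta-training, Adam or batch normalization. The successful Reptile experiments of Nichol et al. (2018) use the latter two.
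- The near-Bayes guarantee requires isotropy and early stopping, and its dimension-free constants may be large.

It would be interesting to remove isotropy, and to determine whether normalization can replace the split.

## A Preliminary Calculations

The Jacobian $H$ is a product of $W_2,\dots,W_D$ and diagonal matrices with entries in $[\alpha,1/\alpha]$. If $\|V-V^{(0)}\|\le1/2$, its singular values are at least $(\alpha/2)^D$.

The chain rule gives $\|H\|\le C$ and $\|\Phi\|+\|\partial_V\Phi\|\le C\|z\|$, with $C$ polynomial in $m$ and $\|V\|$. The maps $\Phi,H,\partial_V\Phi$ have local Lipschitz constants polynomial in $m,\|V\|,\|z\|$. For $D=1$ these constants do not depend on $z$. We use these facts freely.

For a quantity evaluated in the two copies, write $\bar X=(X_++X_-)/2$ and $[X]=X_+-X_-$. Then
$$f=\kappa\langle\bar a,[\Phi]\rangle+\kappa\langle[a],\bar\Phi\rangle,\quad[h]=\bar H^\top[a]+[H]^\top\bar a,\quad\bar h=\bar H^\top\bar a+\tfrac14[H]^\top[a].\tag{A.1}$$
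Quantities with no bar, bracket or sign are evaluated before adaptation. A subscript $i$ means evaluation at $x_i$, and $z_i=Wx_i$.

Let $\psi=-\ell'\in(0,1)$ and $\psi_i^\tau=\psi(y_if(\Theta^\tau,x_i))$, so that $\psi_i^0=1/2$. We have $\nabla g=(\Phi,\,hx^\top,\,(\partial_V\Phi)^\top a)$ and
$$\theta_\pm^\tau=\theta\pm\frac\beta n\sum_{\tau'<\tau}\sum_i\omega_{\tau,\tau'}\psi_i^{\tau'}y_i\nabla g(\theta_\pm^{\tau'},x_i).\tag{A.2}$$
Negating the labels exchanges the copies and preserves every $\psi_i^\tau$. Both copies therefore receive the same averaged outer update,
$$\Delta\theta=\frac{\eta\kappa}{2n}\sum_{\tau\ge1}\sum_i\omega_\tau\psi_i^\tau y_i[\nabla g(\theta^\tau,x_i)].\tag{A.3}$$
With a split, the sum in (A.3) is over the validation example. Appendices B and C treat first-order methods, and Appendix D adds the Hessian term.

## B Train-Train Method

Put $\iota=d^{-\delta/3}$. Condition 4.1 gives
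$$\beta\sqrt d\le d^{-\delta},\qquad\beta dA_*\le3d^{-\delta/2}.\tag{B.1}$$
For $D\ge2$ it also gives $A_*\le2d^{-\delta}$.

Call $(\theta,w)$ *admissible* if $\|W\|\le w$ and $\beta d(A+\beta w)\le\iota$, and, when $D\geq2$, also $w\le L$ and $\|V-V^{(0)}\|\le1/2$. Call a sample *regular* if
$$\langle x_i,x_j\rangle=d\,\mathbf 1_{i=j}+\widetilde O(\sqrt d),\qquad z_i=\widetilde O(w).$$

For any fixed matrix $M$, Gaussian concentration and the tail bound on $u$ give $Mx=\widetilde O(\|M\|)$ with probability at least $1-e^{-3L}$. Each inner product estimate holds with the same probability. A fresh sample is thus regular with probability at least $1-e^{-2L}$.

### B.1 Inner loop

**Lemma B.1.** *For admissible parameters, a regular sample and $\tau\ge1$, put $\Lambda_i=\sum_{\tau'<\tau}\omega_{\tau,\tau'}\psi_i^{\tau'}\in[1/L,L]$. At step $\tau$, the $z_i$ and $V$ have moved by $\widetilde O(\iota)$, and*
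$$\bar\Phi_i=\widetilde O(w+\beta dA),\qquad a_\pm-a=\widetilde O(\beta w+\beta^2dA),\qquad\bar a=a+\widetilde O(\iota A),$$
$$\bar h_i=h_i+\widetilde O(\iota A),\qquad\overline{\nabla_Vg}(x_i)=\widetilde O(A),\qquad[V]=\widetilde O(\beta A),$$
$$[W]=\frac{2\beta}n\sum_iy_i\big(\Lambda_ih_i+\widetilde O(\iota A)\big)x_i^\top.$$

*Proof.* Let $E$ and $\zeta$ be the largest displacements of $a_\pm$ and $z_{\pm,i}$ up to step $\tau$. Suppose inductively that the $z_i$ and $V$ moved by at most $1/4$ before step $\tau$. By (A.2),
$$E=\widetilde O(\beta(w+\zeta)),\qquad\zeta=\widetilde O(\beta d(A+E)).$$
Since $\beta^2d\le d^{-2\delta}$, substitution gives $E=\widetilde O(\beta w+\beta^2dA)$ and $\zeta=\widetilde O(\beta d(A+\beta w))=\widetilde O(\iota)$. Also, $V$ moves by $\widetilde O(\beta(A+E))=\widetilde O(\iota)$. This closes the induction, with hidden factors independent of $\tau$, and bounds $\bar\Phi_i$.

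Let $\zeta'$ be the maximum of $\|[z_i]\|+\|[V]\|$ up to step $\tau$. By (A.1) and (A.2),
$$\bar a-a=\widetilde O(\beta\zeta'),\quad\bar h_i-h_i=\widetilde O(\iota A+(\beta+E)\zeta'),\quad\overline{\nabla_Vg}=\widetilde O(A+(\beta+E)\zeta').$$
Taking differences in (A.2) yields $\zeta'=\widetilde O(\beta dA+\beta d(\beta+E)\zeta')$. As $\beta d(\beta+E)=\widetilde O(\iota)$, we obtain $\zeta'=\widetilde O(\beta dA)$ and $(\beta+E)\zeta'=\widetilde O(\iota A)$. The remaining claims follow by substitution in (A.2). $\square$

### B.2 Outer loop

Define
$$\mu=\frac{\eta\Gamma d}n\sum_{\tau\ge1}\sum_i\omega_\tau\psi_i^\tau=\widetilde O(1),\qquad Q=\frac wd+\beta A+A^2.$$

**Lemma B.2.** *Under the hypotheses of Lemma B.1,*

1. *$\langle a,\Delta a\rangle\ge\widetilde\Omega(\mu A^2)$ and $\Delta a=\widetilde O(\mu A)$;*
2. *$\Delta V=\widetilde O(\mu Q)$ and $\Delta W=\sum_ie_ix_i^\top$, where $e_i=\widetilde O(\mu Q)$ and $\langle e_i,z_i\rangle=\widetilde O(\mu(w^2/d+A^2))$;*
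3. *$y_if(\Theta^\tau,x_i)\ge\widetilde\Omega(\Gamma dA^2)-\widetilde O(\Gamma w^2)$ for all $i$ and $\tau\ge1$.*

*Proof.* Lemma B.1 and regularity give
$$y_i[\Phi_i]=\frac{2\beta d}n\Lambda_iH_iH_i^\top a+\widetilde O(\iota\beta dA).$$
The leading matrix is positive definite whatever the labels are. Inserting this in (A.3) proves part 1. Inserting it in (A.1) proves part 3, because $\kappa\langle[a],\bar\Phi_i\rangle=\widetilde O(\Gamma w^2+\Gamma\beta^2d^2A^2)$.

Both $[h_i]$ and $[\nabla_Vg]$ are $\widetilde O(\|[a]\|+\beta dA^2)=\widetilde O(\beta dQ)$. This bounds $\Delta V$ and $e_i$. For $D\ge2$, the bound on $\langle e_i,z_i\rangle$ follows from $w\le L$ and $\beta Aw\le w^2/d+A^2$.

For $D=1$, the term $\bar H^\top[a]$ in $[h_i]$ is handled by the same inequality. For the other term, the decay of $\sigma''$ gives, coordinatewise,
$$|z|\,|\sigma'(z_+)-\sigma'(z_-)|\le C|z_+-z_-|.$$
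Hence $\langle[H_i]^\top\bar a,z_i\rangle=\widetilde O(\beta dA^2)$, as required. $\square$

*Proof of Lemma 5.1.* Let $Y_t=W^{(t)}-W^{(0)}$ and $w_t=s+\|W^{(0)}\|+\|Y_t\|$. By a union bound, with probability at least $1-e^{-L}$, we have $\|W^{(0)}\|\le2\sqrt m\,s$, and all samples up to time $e^{L/2}$ are regular with $W^{(0)}x_i=\widetilde O(s)$.

Assume inductively that, at all earlier times,
$$A\le d^{\delta/8}A_*,\qquad\|Y\|\le d^{\delta/8}(s/\sqrt d+A),\qquad\|V-V^{(0)}\|\le1/2.$$
By (B.1), those iterates are admissible, and $w^2\le\widetilde O(s^2)+O(d^{\delta/4}A^2)$. We derive the stronger bounds of the lemma at time $t$.

*The head.* By Lemma B.2(3), there is a threshold $A_\dagger$ with $A_\dagger^2=L^C(1+1/\Gamma)/d$, above which all margins are at least $\max\{L,\widetilde\Omega(\Gamma dA^2)\}$. Above it, $\mu=\widetilde O(e^{-L})$.

The norm $A$ is nondecreasing. The step crossing $A_\dagger$ multiplies it by $\widetilde O(1)$, and all steps above $A_\dagger$ together multiply it by at most $2$. Hence $A_t=\widetilde O(A_*)$.

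We also have
$$d\mu A^2=\widetilde O(1).\tag{B.2}$$
Below the threshold, this follows from $\eta d(1+\Gamma)\le2$. Above it, use $\eta d\le1$, $\psi(q)\le e^{-q}$ and the boundedness of $qe^{-q}$ for $q\geq0$.

Each step satisfies $A_{t'+1}^2\ge A_{t'}^2(1+\widetilde\Omega(\mu_{t'}))$. Telescope this directly, and also in logarithms over the steps with $A_{t'}\le1$. Since $a_0\ge e^{-L}$, we get
$$\sum_{t'<t}\mu_{t'}A_{t'}^2=\widetilde O(A_t^2),\qquad\sum_{t'<t}\mu_{t'}=\widetilde O(1+A_t^2).\tag{B.3}$$

*The hidden layers.* By Lemma B.2(2) and (B.2), each of
$$\langle Y,\Delta W\rangle=\sum_i\langle e_i,z_i-W^{(0)}x_i\rangle\qquad\text{and}\qquad\|\Delta W\|^2=\widetilde O(d\mu^2Q^2)$$
is $\widetilde O(\mu(w^2/d+A^2))=\widetilde O(\mu(s^2/d+A^2))$. Summing with (B.3) gives $\|Y_t\|^2=\widetilde O(s^2/d+A_t^2)$.

For $D\ge2$, we have $\Delta V=\widetilde O(\mu(1/d+A^2))$, which sums to $\widetilde O(d^{-2\delta})$. This closes the induction. $\square$

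### B.3 Test error

*Proof of Theorem 4.3.* Part 2 follows from Lemma 5.1. For part 1, fix an iterate on the event of that lemma. At an additional cost of $e^{-L}$ in probability, assume that $W^{(0)}U/s$ and $W^{(0)}W^{(0)\top}/s^2-I$ are $\widetilde O(d^{-1/2})$.

Let $x_1,\dots,x_{n'}$ be the adaptation inputs, and let $f$ be the adapted output at a fresh example $(x,y)$. We couple $yf$ with a symmetric random variable that is at least $yf$ with probability $1-\widetilde O(d^{-\delta/8})$.

This suffices. Both the zero-one loss and $\min\{\ell,2\log2\}$ are bounded, nonincreasing functions $\varphi$ with $\varphi(q)+\varphi(-q)\ge2\varphi(0)$. Below we discard test events of probability $O(e^{-L})$.

*Case 1: $A\le sd^{-\delta/8}$.* Stack $W/s$ and the rows $x_i^\top/\sqrt d$ into a matrix $M$. By Lemma 5.1 and concentration,
$$MU=\widetilde O(d^{-\delta/8}),\qquad M(I-UU^\top)M^\top\succeq I/2.$$
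Condition on the task and the adaptation sample. Then $(Mx,y)$ and $(M\xi,y)$ are within total variation $\mathbb E\|MUu\|=\widetilde O(d^{-\delta/8})$. By (A.2), $f$ is a function of $Mx$. Replacing $Mx$ by $M\xi$ makes $yf$ symmetric, because $y$ is a uniform sign independent of $\xi$.

*Case 2: $A>sd^{-\delta/8}$.* Now Lemma 5.1 gives $w=\widetilde O(d^{\delta/8}A)$. Apply Lemma B.1 to the adaptation sample. Since $\langle x_i,x\rangle=\widetilde O(\sqrt d)$, the preactivation at $x$ moves by $\widetilde O(\beta\sqrt dA)$. Thus
$$\kappa\langle[a],\bar\Phi\rangle=\widetilde O\big(\Gamma(w+\beta dA)(w+A)\big)=\widetilde O(\iota\Gamma\sqrt dA^2).$$
Let $P$ project onto the span of the columns of $U$ and the rows of $W$. Then $\langle Px_i,Px\rangle=\widetilde O(1)$, and (A.1) gives
$$yf=\frac{2\Gamma}{n'}\sum_iyy_i\Lambda_i\langle h,h_i\rangle\langle x_i,(I-P)x\rangle+\widetilde O(\iota\Gamma\sqrt dA^2).$$

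Given the task, the adaptation sample, $Px$ and $y$, the main term is a centered Gaussian. The Gram matrix of the vectors $(I-P)x_i$ is at least $dI/2$.

Moreover, $\langle h,h_1\rangle=\Omega(A^2)$. For $D=1$, this follows from $\sigma'\ge\alpha$. For $D\ge2$, we have $w=\widetilde O(d^{-7\delta/8})$, so both vectors equal $H(V,0)^\top a+o(A)$.

The Gaussian therefore has standard deviation $\widetilde\Omega(\Gamma\sqrt dA^2)$. Shifting it by the bound on the remainder changes its law by $\widetilde O(\iota)$ in total variation. This gives the coupling. $\square$

*Remark* B.3. Under Condition 4.2, Case 1 always applies. It covers every predictor that sees $x$ only through $Wx$ and the products $\langle x_i,x\rangle$. For FOMAML, the training error on a task is at most $2\mu/(\eta\Gamma d)$. By (B.3), its average over $T\le e^{L/2}$ tasks is $\widetilde O(d^{2\delta}/T)$.

## C Train-Validation Method

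Here $m$ is fixed, $\kappa\beta=1$, $\beta=d^{-1/2-\delta}$ and $\eta d=d^{-2\delta}$. Write $X=O_*(b)$ if each $L^j$ norm of $X$ is at most a constant, depending on $j$, times $b$. Such bounds multiply by Hölder's inequality. Put
$$w=\|W\|,\quad p=\|WU\|,\quad w_\perp=\|W(I-UU^\top)\|,\quad v=\|V-V^{(0)}\|.$$

### C.1 One outer step

**Lemma C.1.** *There is $R\ge2$ such that the following holds when $0<A\le R/\sqrt d$ and $w,v$ are below a small constant. Expectations are over the new task and its examples.*

1. *The relative increment $S=\|a+\Delta a\|^2/A^2-1$ satisfies $\mathbb ES\le C\eta$ and $\mathbb ES^2\le C\eta^2d$. If $A\ge R/(2\sqrt d)$, then $\mathbb ES\le0$.*
2. *For unit vectors $e$, $\Delta We=\eta\,O_*(w+d^{-1/2})$. Also, $\Delta V=\eta\,O_*(w^2+d^{-1/2})$.*
3. *The mean update satisfies*
$$\mathbb E\Delta WU=\tfrac\eta4WU\Sigma+\eta\,O\big(d^{-1}+\beta w+w^3+p(w+v)\big),$$
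$$\mathbb E\Delta W(I-UU^\top)=\eta\,O(d^{-1}+\beta w+ww_\perp).$$

*Proof.* Let $(x',y')$ be the training example and $(x,y)$ the validation example. By (A.2), $\bar\theta=\theta$ and
$$[a]=\beta y'\Phi',\qquad[z]=\beta y'\langle x,x'\rangle h',\qquad[V]=O_*(\beta A).$$

Let $P$ project onto the span of $e$, the columns of $U$ and the rows of $W$. Set $Z=\langle x,(I-P)x'\rangle=\langle x,x'\rangle+O_*(1)$. This variable is symmetric and independent of $(Px,Px',y,y')$. It is $O_*(\sqrt d)$, and $Z/\sqrt d$ is asymptotically standard normal.

Define
$$\chi=\kappa\big(H(V,z+\beta Zh'/2)-H(V,z-\beta Zh'/2)\big)^\top a,$$
$$q_1=yy'Z\langle h,h'\rangle,\qquad q_2=yy'\langle\Phi,\Phi'\rangle.$$
Both $\chi$ and $q_1$ are odd in $Z$ and are $O_*(A^2\sqrt d)$. Taylor expansion and (A.1) give $\bar\Phi=\Phi+O_*(1/d)$ and
$$\begin{aligned}\kappa y'[\Phi]&=ZHh'+O_*(A),\\ \kappa y'[h]&=H^\top\Phi'+\chi+O_*(A^2+R\beta w),\\ q:=yf&=q_1+q_2+O_*(R^2/d).\end{aligned}\tag{C.1}$$
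The constants are independent of $R$ once $Rd^{-\delta}\le1$. Similarly, $\kappa[\nabla_Vg]=O_*(w^2+R^2d^{-1/2})$. Since $\Delta\theta=\frac\eta2\psi(q)y\kappa[\nabla g]$, this proves part 2 and the bound on $\mathbb ES^2$.

*The head.* By (C.1) and $\mathbb E[\psi(q_2)q_1]=0$,
$$2\mathbb E\langle a,\Delta a\rangle=\eta\,\mathbb E\big[(\psi(q_1+q_2)-\psi(q_2))q_1\big]+O(\eta A^2).$$
The integrand is nonpositive because $\psi$ decreases.

For small $w,v$, with probability at least $1/2$ we have $|q_2|\le1$ and $\langle h,h'\rangle\in[A^2/2,2A^2]$. Independently, $|Z|\in[\sqrt d/2,2\sqrt d]$ with probability at least $1/2$. On both events $|q_1|\le1$, and the integrand is at most a negative constant times $dA^4$.

As $\mathbb E\|\Delta a\|^2=o(\eta)A^2$, we obtain
$$\mathbb ES\le\eta(C_1-c_1dA^2),$$
with $C_1,c_1>0$ independent of $R$. Take $R=2\max\{1,\sqrt{C_1/c_1}\}$.

*The first layer.* Expand $\psi(q)=\psi(q_2)+\psi'(q_2)q_1+O_*(1/d)$. The terms odd in $Z$ have mean zero, so
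$$\mathbb E\Delta We=\tfrac\eta2\,\mathbb E\big[\psi(q_2)yy'H^\top\Phi'\langle x,e\rangle\big]+\eta\,O(d^{-1}+\beta w).\tag{C.2}$$

If $e\perp U$, replace $z=Wx$ by $WUu$ inside $\psi(q_2)H^\top\Phi'$. This costs $O(ww_\perp)$. The resulting expectation is zero, since $\langle x,e\rangle=\langle\xi,e\rangle$ is centered and independent of the other factors.

If $e$ lies in the span of $U$, replace $\psi(q_2)$ by $1/2$ at cost $O(w^3)$. Given the task, the two examples are independent, and $\mathbb E[y'\Phi(V,W\xi')\mid\mathcal D]=0$ by class balance. With $H_0=H(V^{(0)},0)$, it follows that
$$\mathbb E[y'\Phi'\mid\mathcal D]=H_0WU\nu_{\mathcal D}+O(p(w+v)),$$
$$\mathbb E[y\langle x,e\rangle H^\top\mid\mathcal D]=\langle U\nu_{\mathcal D},e\rangle H_0^\top+O(w+v).$$
Multiply these, use $H_0^\top H_0=I$, and average over tasks. The errors are uniform in $e$ and the matrices have $m$ rows, so part 3 follows. $\square$

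### C.2 Meta-training

*Proof of Lemma 5.2.* Let $\varrho=1+\eta\lambda/4$, $\pi_t=d^{-5/6}\varrho^t$ and $T=\min\{t:\pi_t\ge r\}$. Then $\eta T=O(\log d)$, $\pi_T=r+o(1)$, and
$$\eta\sum_{t'<t}\pi_{t'}^j\le C\pi_t^j\qquad(j=1,2).$$
Put $\vartheta_t=4\sqrt m\,d^{-1/3}+d^{-\delta/3}\pi_t$. Condition on an initialization with $\|G\|\le B$ and $w_0\le\vartheta_0/2$. The latter fails with probability $o(1)$.

Stop at $T$, or earlier if one of the following fails:
$$A_t\le R/\sqrt d,\quad v_t\le\pi_t+d^{-1/4},\quad w_{\perp,t}\le\vartheta_t,\quad p_t\le2B\pi_t.\tag{C.3}$$
Before stopping, $w_t\le C(d^{-1/3}+\pi_t)$, so Lemma C.1 applies for small $r$. We split increments into conditional means and martingale differences, and apply Doob's $L^2$ inequality to the stopped martingales. We show that, with probability $1-o(1)$, (C.3) still holds at the stopping time. Constants below do not depend on $r$.

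*The head.* A zero head stays zero, so assume $A_t>0$. The martingale part of $\sum S_t$ has variance $O(\eta d\log d)=o(1)$. Also, $\log(A_{t+1}^2/A_t^2)\le S_t$. Summing from the last time at which $A\le R/(2\sqrt d)$ gives $A_t\le(1+o(1))R/(2\sqrt d)$.

*The upper hidden layers.* The accumulated mean is at most $C(\pi_t^2+d^{-1/2}\log d)$. The martingale has variance $O(\eta^2T)=o(1/d)$. Hence $v_t<\pi_t+d^{-1/4}$.

*The noise directions.* The accumulated mean is at most
$$C\big(d^{-1}\log d+\beta d^{-1/3}\log d+\beta\pi_t+(r+d^{-1/3}\log d)\vartheta_t\big)\le\vartheta_t/4.$$
The martingale's second moment at time $t$ is at most
$$C\eta d\,(d^{-2/3}\log d+\pi_t^2)\le Cd^{-\delta}\vartheta_t^2.$$
Apply Doob's inequality at the ends of $O(\log d)$ blocks on which $\vartheta_t$ at most doubles. The martingale stays below $\vartheta_t/8$ with probability $1-o(1)$. Hence $w_{\perp,t}\le7\vartheta_t/8$.

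*The signal directions.* Let $X_t=W^{(t)}U/\pi_t$, so that $X_0=G$, and let $M=(I+\eta\Sigma/4)/\varrho$. Under (C.3),
$$d^{-1}+\beta w_t+w_t^3+p_t(w_t+v_t)\le C\pi_t(d^{-\delta}+\pi_t).$$
Therefore
$$X_{t+1}=X_tM+\eta\,O(d^{-\delta}+\pi_t)+N_t,$$
where the martingale differences $N_t$ have total second moment at most
$$C\eta^2\sum_{t<T}(d^{-2/3}\pi_t^{-2}+1)=O(\eta d)=o(1).$$
The eigenvalues of $M$ lie in $(0,1]$. Summation by parts in its eigenbasis bounds $\sum_{t'<t}N_{t'}M^{t-1-t'}$ by a constant times the largest unweighted partial sum, which is $o(1)$. Thus
$$X_t=GM^t+O(r)+o(1),$$
and $p_t<2B\pi_t$ for small $r$.

The process therefore reaches $T$. Since $M^T\to P_\lambda$, all four conclusions follow. $\square$

### C.3 Adaptation

*Proof of Lemma 5.3.* Fix $n'$ and $J'$, on which $O_*$ may now depend. Induction in (A.2) shows that $a_\pm$ and $V_\pm$ move by $O_*(\beta)$. Preactivations move by $O_*(d^{-\delta})$ on the adaptation sample, and by $O_*(\beta)$ at a fresh input. In particular, $\bar h_i=h_i+O_*(\beta)$.

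Put $b^\tau=\kappa[a^\tau]$. By (A.1) and (A.2),
$$f(\Theta^\tau,x)=\langle b^\tau,\Phi\rangle+O_*(d^{-1/2}),$$
$$f(\Theta^\tau,x_i)=\langle b^\tau,\Phi_i\rangle+\frac{2d}{n'}y_i\Lambda_i\|h_i\|^2+O_*(d^{-\delta}),$$
where $\Lambda_i=\sum_{\tau'<\tau}\psi_i^{\tau'}\le J'$. Because $dA^2\le R^2$, the middle term is at most $CJ'/n'$ in absolute value. Furthermore,
$$b^{\tau+1}=b^\tau+\frac2{n'}\sum_i\psi_i^\tau y_i\Phi_i+O_*(d^{-\delta}).$$

Compare this with the population iteration $\tilde b^{\tau+1}=\tilde b^\tau-2\nabla\mathcal L_{\mathcal D}(\tilde b^\tau)$, started at $0$. At each $\tilde b^\tau$, the empirical gradient has error $O(n'^{-1/2})$ in every $L^j$. Its Lipschitz constant is at most $\sum_i\|\Phi_i\|^2/(4n')$, whose moments are bounded uniformly in $n'$. Induction and Hölder's inequality give
$$\mathbb E\|b^{J'}-\tilde b^{J'}\|\le C_{J'}/\sqrt{n'}+o(1).$$

For small $r$, we have $\mathbb E\|\Phi\|^2\le2$, so $\mathcal L_{\mathcal D}$ is convex and $\frac12$-smooth. The standard gradient descent bound gives
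$$\mathcal L_{\mathcal D}(\tilde b^{J'})\le\mathcal L_{\mathcal D}(b)+\|b\|^2/(4J').$$
The lemma follows because $\ell$ is $1$-Lipschitz. $\square$

*Proof of Lemma 5.4.* At $V=(I,\dots,I)$, a row $\mathsf g$ of $G$ contributes the polynomial $\sum_{j=1}^Ns_j\langle\mathsf g,u\rangle^j$. The $s_j$ are the Taylor coefficients of $\sigma^{\circ D}$, which are nonzero by assumption.

These polynomials span $\mathcal P_N$ as $\mathsf g$ varies. Indeed, rescaling $\mathsf g$ separates the degrees, and powers of linear forms span each homogeneous space. So some $G$ makes $\mathcal T$ invertible. Its determinant is real analytic on the connected manifold $SO(m)^{D-1}\times\mathbb R^{m\times k}$, and hence is nonzero almost everywhere. $\square$

## D Second-Order MAML

The label-averaged one-step objective is invariant under exchanging the copies. At $\theta_+=\theta_-$, each copy therefore receives half the gradient of the objective restricted to that diagonal. There the inner step is $\theta\pm\frac\beta2\operatorname{avg}_jy_j\nabla g(\theta,x_j)$. Differentiating shows that MAML adds
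$$\frac{\eta\Gamma}2\operatorname{avg}_{i,j}\ \psi_i^1y_iy_j\,\nabla^2g(\theta,x_j)\,\overline{\nabla g}(x_i)\tag{D.1}$$
to the FOMAML update. Here $j$ indexes inner examples and $i$ indexes outer examples.

The Hessian-vector product is the derivative of $\nabla g(\cdot,x_j)$ in the direction that moves $a$ by $\bar\Phi_i$, $z_j$ by $\bar h_i\langle x_i,x_j\rangle$, and $V$ by $\overline{\nabla_Vg}(x_i)$.

**Train-train.** By Lemma B.1, the resulting derivative of $\Phi_j$ is
$$d\,\mathbf 1_{i=j}H_iH_i^\top a+\widetilde O(\iota dA).$$
The derivatives of $h_j$ and $\nabla_Vg$ are $\widetilde O(dQ)$. The derivative of $h_j$ has inner product $\widetilde O(w^2+dA^2)$ with $z_j$, using $w\le L$ if $D\ge2$ and $|z\sigma''(z)|\le1/\alpha$ if $D=1$. So Lemma B.2 remains valid after adding (D.1), and the rest of Appendix B is unchanged.

**Train-validation.** Here $\bar\Phi=\Phi+O_*(1/d)$, $\bar h\langle x,x'\rangle=Zh+O_*(A)$ and $\overline{\nabla_Vg}=O_*(A)$. The derivatives of $\Phi'$, $h'$ and $\nabla_Vg(x')$ are therefore
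$$ZH'h+O_*(A),\qquad H'^\top\Phi+\chi'+O_*(1/d),\qquad O_*(w^2+d^{-1/2}),$$
where $\chi'=O_*(A^2\sqrt d)$ is linear in $Z$.

These are the expansions used in Lemma C.1, with the two examples exchanged. The examples are exchangeable, and $q_1,q_2$ are symmetric in them. Hence Lemma C.1 holds with $\eta/2$ in place of $\eta/4$. The rest of Appendix C applies with the same replacement in $\varrho$ and $M$. $\square$
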